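# Optimal integral uniform flows in the cube connected cycles and the butterfly: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shahrokhi and Székely used group invariant flows to prove that the edge-forwarding indices of the $n$-dimensional cube connected cycles and wrapped butterfly are asymptotic to $\frac54n^22^n$ and $\frac54n^22^{n-1}$. We give a short, self-contained proof of their result, including its optimality statements. One parity inequality replaces the classification of shortest paths, and one injection replaces the probabilistic balancing of the butterfly flow. For every $n\ge3$ our butterfly flow has congestion within 1 of the fractional optimum. A small adjustment then expresses the index of the butterfly exactly in terms of the sum of the distances from a vertex.

## 1 Introduction

A uniform flow in a graph sends one unit from every vertex to every other vertex, and its congestion is the largest load on an edge [5]. If each unit must travel on a single path, the least possible congestion is called the *edge-forwarding index* [1]. Upper bounds on the congestion give lower bounds on bisection width and crossing number, which is one reason to compute it for the networks used in parallel computing.

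Shahrokhi and Székely [6] constructed uniform flows that are invariant under a group of automorphisms. With these they proved the following two statements, which we take as the main theorem of their paper (Theorems 3 and 4 there).

* The cube connected cycles $CC_n$ has an integral uniform flow that is optimal even among fractional flows. Its congestion is $\frac54n^22^n(1-o(1))$.
* In the wrapped butterfly $BB_n$ one can construct an asymptotically optimal integral uniform flow. Its congestion is $\frac54n^22^{n-1}(1+o(1))$.

Their proof classifies the shortest paths of both graphs, invokes an earlier theorem on orbit proportional graphs, and establishes four estimates for random sets. For the butterfly it then counts several kinds of edges on a typical path, and balances the two edge orbits by changing the routing rule at the threshold $n/\sqrt8$.

The survey [7] records these two asymptotic formulas as the known values. The closest later work we know is by Mokhtar and Zhou [3]. They treat a family of graphs containing $CC_n$, again through explicit shortest paths and orbit proportionality. The papers [2, 8] treat vertex-forwarding indices.

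Our proof never determines a shortest path. Section 3 contains the general construction of [6] and a double counting lemma. That construction was already short, and we include it for completeness without claiming to improve it. Section 4 contains the only estimate we need, which comes from looking at the edges that a walk on a cycle uses an odd number of times.

Section 5 proves both statements, with relative error $O(\log n/n)$. In the butterfly we move load from one edge orbit to the other in steps of two, and an injection shows that this can continue until the loads meet. As in [6], the flow is invariant, uses shortest paths, and is computed in $O(n^34^n)$ steps. In addition, its congestion is within 1 of the fractional optimum for every $n\ge3$. Section 6, which is not needed for the main theorem, gives the exact index of the butterfly.

Several ingredients are borrowed. Routing a Cayley graph by translating paths goes back to [1]. The description of distances in wreath products by covering walks is standard (see [4]). From [6] we take the projection to the cycle, the labeled walks, the move that relabels two steps, and the observation that a random set leaves only short gaps. What we add is the use of inequality (2) in place of the distance formulas, Lemma 3 with the stopping rule it permits, and Section 6.

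## 2 Definitions

Let $G=\langle V,E\rangle$ be a finite connected simple graph. Paths are oriented, and $|p\cap F|$ is the number of edges of the path $p$ that lie in $F\subseteq E$. Let $L$ be the sum of the distances over all ordered pairs of vertices.

A *uniform flow* $f$ gives nonnegative weights to paths so that, for every ordered pair $x\ne y$, the $xy$ paths have total weight 1. Paths of positive weight are *active*, and $f$ is *integral* if they all have weight 1. The *load* $f(e)$ is the total weight of the paths through the edge $e$, in either direction. The *congestion* is $\mu_f=\max_e f(e)$. We write $\mu(G)$ for the least congestion of a uniform flow and $\pi(G)$ for the least congestion of an integral one, so $\mu(G)\le\pi(G)$.

Let $\Gamma$ be a group of automorphisms of $G$, and let $\Gamma_{xy}$ be the subgroup fixing both $x$ and $y$. A flow is *$\Gamma$-invariant* if $f(\gamma(p))=f(p)$ for all $\gamma\in\Gamma$ and all paths $p$. Its load is then constant on each edge orbit. The group is *regular* if, for any two vertices, exactly one of its elements maps the first to the second.

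## 3 Invariant uniform flows

**Theorem 1** ([6, Theorem 1]) *Given $G$ and the elements of $\Gamma$, one can compute, in time polynomial in $|V|$ and $|\Gamma|$, a $\Gamma$-invariant uniform flow $f$ on shortest paths with at most $|\Gamma_{xy}|$ active paths for each pair $(x,y)$. It satisfies $\mu_f\le L/|E_1|$, where $E_1$ is a smallest edge orbit.*

**Proof.** From each orbit of ordered pairs of distinct vertices choose one pair, and join it by a shortest path. Let $Q$ be the set of all images of these paths under $\Gamma$. Divide the unit of each pair $(x,y)$ equally among the $xy$ paths in $Q$. This takes polynomial time, and the flow is invariant because $Q$ is.

Any two $xy$ paths in $Q$ are images of the same chosen path. Hence one is mapped to the other by an element of $\Gamma_{xy}$, and there are at most $|\Gamma_{xy}|$ of them. The loads sum to $L$ and are constant on orbits, so none exceeds $L/|E_1|$. □

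**Lemma 1** *Let $\Gamma$ be regular, let $o\in V$, and let $F$ be a nonempty union of edge orbits.*

*(i) If, for each $x\in V$, every $ox$ path has at least $c_x$ edges in $F$, then $\mu(G)\ge\frac{|V|}{|F|}\sum_x c_x$.*

*(ii) Choose an $ox$ path $p_x$ for each $x\neq o$. The images of these paths under $\Gamma$ form an integral $\Gamma$-invariant uniform flow. If $F$ is a single orbit, each of its edges has load $\frac{|V|}{|F|}\sum_x|p_x\cap F|$.*

**Proof.** Every ordered pair of vertices equals $(\gamma(o),\gamma(x))$ for exactly one $\gamma$ and one $x$, and $|\Gamma|=|V|$. Every uniform flow satisfies
$$\sum_{e\in F}f(e)=\sum_p f(p)\,|p\cap F|.$$
Since $F$ is invariant, the right side is at least $|V|\sum_x c_x$ in (i), and equals $|V|\sum_x|p_x\cap F|$ in (ii). Divide by $|F|$. □

## 4 The two networks and walks on the cycle

From now on $n\ge3$. Let $C_n$ be the cycle on $Z_n$ with edges $e_k=\{k-1,k\}$, and let $\|i\|$ be the distance from $0$ to $i$ in $C_n$. Both $CC_n$ and $BB_n$ have the $n2^n$ vertices $(U,i)$, where $U\subseteq Z_n$ and $i\in Z_n$. Their edges are as follows.

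* In both graphs, $n2^n$ *cyclic* edges join $(U,k-1)$ to $(U,k)$.
* In $CC_n$, $n2^{n-1}$ *cubic* edges join $(U,k)$ to $(U\triangle\{k\},k)$.
* In $BB_n$, $n2^n$ *cubic* edges join $(U,k-1)$ to $(U\triangle\{k\},k)$.

The maps
$$\theta_{W,t}(U,i)=((U\triangle W)+t,\ i+t)\qquad(W\subseteq Z_n,\ t\in Z_n)$$
form a regular group $\Theta_n$ of automorphisms of either graph. Its two edge orbits are the cyclic edges and the cubic edges. We take $o=(\emptyset,0)$.

Let $a(U,i)$ be the least length of a walk from $0$ to $i$ in $C_n$ that visits every vertex $k\in U$. Let $b(U,i)$ be the least length of a walk from $0$ to $i$ that uses every edge $e_k$ with $k\in U$. Clearly $a(U,i)\le b(U,i)$. Summing over all $(U,i)$, put
$$A=\sum a(U,i),\qquad B=\sum b(U,i),\qquad M=\sum|U|=n^22^{n-1}.$$

**Lemma 2** *For each $i$, the averages of $a(U,i)$ and $b(U,i)$ over $U$ lie between $n+\|i\|-4\log_2n-4$ and $n+\|i\|$. Consequently,*
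$$\tfrac54n^22^n-O(n2^n\log n)\ \le\ A\ \le\ B\ \le\ \tfrac54n^22^n.\tag{1}$$

**Proof.** Going once around the cycle and then on to $i$ shows that $b(U,i)\le n+\|i\|$.

Let $g(U)$ be the largest number of consecutive vertices of $C_n$ outside $U$. Take a walk from $0$ to $i$ that visits all of $U$. The vertices it misses are consecutive, so it uses at least $n-g(U)-1$ distinct edges. The edges it uses an odd number of times form one of the two arcs between $0$ and $i$ (for $i=0$, the empty set or the whole cycle). There are therefore at most $n-\|i\|$ of them. All its other edges are used at least twice, so
$$a(U,i)\ \ge\ 2(n-g(U)-1)-(n-\|i\|)\ =\ n+\|i\|-2g(U)-2.\tag{2}$$

Put $t=\lceil2\log_2n\rceil$. The proportion of sets $U$ with $g(U)\ge t$ is at most $n2^{-t}\le1/n$, and $g(U)\le n$ always. Hence the average of $g$ is at most $(t-1)+1\le2\log_2n+1$. This proves the first assertion, and (1) follows from $\sum_i\|i\|=\lfloor n^2/4\rfloor$. □

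## 5 The forwarding indices of $CC_n$ and $BB_n$

**Theorem 2** *For $n\ge3$, $CC_n$ has an integral $\Theta_n$-invariant uniform flow $f$ on shortest paths with*
$$\mu_f=\mu(CC_n)=\max\{A,2M\}=\tfrac54n^22^n\left(1-O\left(\tfrac{\log n}{n}\right)\right).$$

**Proof.** A walk from $o$ to $(U,i)$ must take a cubic edge at position $k$ for each $k\in U$. So it has at least $|U|$ cubic steps and at least $a(U,i)$ cyclic steps.

One walk attains both bounds: follow a walk in $C_n$ that realizes $a(U,i)$, and take the cubic edge on the first visit to each $k\in U$. This is a shortest walk in $CC_n$, and hence a path.

By Lemma 1(ii), the images of these paths put load $A$ on each cyclic edge and $2M$ on each cubic edge. By Lemma 1(i), both numbers are lower bounds for $\mu(CC_n)$. The estimate follows from (1), since $2M=n^22^n$. □

We turn to the butterfly. A walk from $o$ in $BB_n$ is the same thing as a walk from $0$ in $C_n$ with each step labeled *cyclic* or *cubic*. It ends at $(U,i)$, where $i$ is the end of the walk in $C_n$, and $U$ is the set of those $k$ for which $e_k$ carries an odd number of cubic steps.

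A walk from $o$ to $(U,i)$ therefore has at least $|U|$ cubic steps, and at least $b(U,i)$ steps in all. Applying Lemma 1(i) to the cubic edges, and then to all edges, gives
$$\mu(BB_n)\ \ge\ \max\{M,B/2\}.\tag{3}$$

In the following algorithm, $CY$ and $CU$ denote the current numbers of cyclic and cubic steps, summed over all destinations $(U,i)$.

**Balancing Algorithm**

INPUT: $BB_n$.

OUTPUT: An integral uniform flow $f$.

1. Fix a list of the walks from $0$ in $C_n$ with at most $3n/2$ steps, in order of nondecreasing length. Give each $(U,i)$ its own copy $w(U,i)$ of the first listed walk that ends at $i$ and uses every $e_k$ with $k\in U$.
2. In $w(U,i)$, label the first step on $e_k$ cubic for each $k\in U$. Label all other steps cyclic.
3. While $CY>CU+2$, find a walk with two cyclic steps on the same edge of $C_n$, and relabel both steps cubic.
4. Output the images under $\Theta_n$ of the resulting paths in $BB_n$.

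The next lemma shows that Step 3 always finds such a walk.

**Lemma 3** *At any stage after Step 2, if no walk $w(U,i)$ has two cyclic steps on the same edge of $C_n$, then $CY\le CU$.*

**Proof.** We map the cyclic steps injectively to cubic steps. Consider a cyclic step of $w(U,i)$ on $e_k$.

If this walk has other steps on $e_k$, they are cubic, and we choose one of them.

Otherwise the step has never been relabeled, so $k\notin U$. The same unlabeled walk qualifies for $(U\cup\{k\},i)$ in Step 1. No earlier walk does, since it would also qualify for $(U,i)$. Thus $w(U\cup\{k\},i)$ is another copy of this walk. Its only step on $e_k$ is cubic, and we choose that step.

The chosen step lies in a walk that uses $e_k$ several times in the first case, and once in the second. It therefore determines the case, and then $U$, $i$ and $k$. These determine the cyclic step we started from. □

**Theorem 3** *For $n\ge3$, the Balancing Algorithm constructs in $O(n^34^n)$ steps an integral $\Theta_n$-invariant uniform flow $f$ on shortest paths of $BB_n$, with*
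$$\max\{M,B/2\}\ \le\ \mu(BB_n)\ \le\ \mu_f\ \le\ \max\{M,B/2\}+1.$$
*In particular, $f$ is asymptotically optimal and $\mu_f=\frac54n^22^{n-1}\left(1+O\left(\frac{\log n}{n}\right)\right)$.*

**Proof.** Relabeling preserves the parity of the number of cubic steps on each edge. So $w(U,i)$ always describes a walk from $o$ to $(U,i)$ of length $b(U,i)$, which is a shortest path. In particular $CY+CU=B$, and Lemma 1(ii) gives $\mu_f=\max\{CY,CU\}$.

Each relabeling lowers $CY-CU$ by 4. By Lemma 3, Step 3 runs until $CY\le CU+2$, and then $CY\le B/2+1$. If no relabeling took place, then $CU=M$. Otherwise the last one left $CY-CU>-2$, so $CU<B/2+1$. Together with (3) this proves the inequalities, and (1) gives the asymptotic value.

For the running time, note that the list has $O(2^{3n/2})$ walks, and only the first walk with a given end and a given edge set can be chosen. The edge set is an arc or the whole cycle, so one pass shortens the list to $O(n^3)$ walks. Steps 1–3, treating the destinations in turn, thus take $2^{3n/2}n^{O(1)}$ operations. Step 4 dominates: it writes at most $n^24^n$ paths with $O(n)$ vertices each. □

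This completes the proof of the main theorem.

**Remark.** Theorem 4 of [6] is phrased for a particular algorithm, and Lemma 2 verifies that algorithm too. It starts from arbitrary shortest paths from $o$, which have lengths $b(U,i)$. Two equally labeled steps on the same edge of $C_n$ are then made cyclic if $\|i\|<n/\sqrt8$, and cubic otherwise.

A walk realizing $b(U,i)$ uses no edge more than twice. Otherwise we could delete two copies of that edge and take an Euler trail from $0$ to $i$ in the remaining multigraph. So in the first case the path has $|U|$ cubic steps, which is $n/2$ on average.

In the second case it has $|U\triangle D|$ cyclic steps, where $D$ is the set of $k$ for which $e_k$ is used exactly once. For fixed $i$, the set $D$ is one of two fixed complementary sets, and $\big||U\triangle D|-n/2\big|$ is the same for both. Its average over $U$ is at most the binomial standard deviation $\sqrt n/2$. By Lemma 2, the average number of cubic steps is then $n/2+\|i\|+O(\sqrt n)$. Hence
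$$CU=2^n\Big(\frac{n^2}{2}+\sum_{\|i\|>n/\sqrt8}\|i\|+O(n^{3/2})\Big)=\tfrac54n^22^{n-1}(1+o(1)).$$
By (1), $CY=B-CU$ has the same asymptotic value, and (3) gives asymptotic optimality.

## 6 An exact result for the butterfly

The proof of Theorem 3 shows that $B$ is the sum of the distances from one vertex of $BB_n$ to all others. The index can be expressed exactly in terms of this sum. The flow that attains it need not be $\Theta_n$-invariant.

**Theorem 4** *For $n\ge3$ we have $\pi(BB_n)=\max\{n^22^{n-1},\lceil B/2\rceil\}$, and this value is attained on shortest paths.*

**Proof.** The lower bound follows from (3), since $\pi(BB_n)$ is an integer. Consider the output of the Balancing Algorithm. If $CY-CU\le-2$, nothing was relabeled and $\mu_f=M$. If $|CY-CU|\le1$, then $\mu_f=\lceil B/2\rceil$.

There remains the case $CY=B/2+1$, $CU=B/2-1$. By Lemma 3, one of our paths $p$ from $o$ contains two cyclic edges $(S,k-1)(S,k)$ and $(T,k-1)(T,k)$ with $S\ne T$. A shortest path cannot contain all four vertices of a 4-cycle, so $S\triangle T\ne\{k\}$. Choose $j\in S\triangle T$ with $j\ne k$. Let $p'$ be the path obtained by relabeling these two steps cubic. Replace $\theta_{W,t}(p)$ by $\theta_{W,t}(p')$ for every $t$ and every $W$ with $j\notin W$.

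Consider first the replacements with $t=0$. The paths $p$ and $p'$ agree before the first relabeled step and after the second. Between these steps, $p'$ is the image of $p$ under $\theta_{\{k\},0}$. Our family of sets $W$ is closed under $W\mapsto W\triangle\{k\}$, so the middle parts cause no net change of load.

The sets $S\triangle W$ and $T\triangle W$ together run through every subset of $Z_n$ exactly once, because $S$ and $T$ differ at $j$. Thus each cyclic edge over $e_k$ loses one unit. The two new cubic edges also differ in coordinate $j$, so in the same way each cubic edge over $e_k$ gains one unit.

The replacements with general $t$ have the same effect over $e_{k+t}$. Afterwards every edge has load $B/2$. □
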